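# Limits of point spread function design in a rolling-shutter compressed sensing system

Claude

*Autonomous unpublished manuscript*

## Abstract

A rolling shutter behind a diffuser can record small, fast optical events, which are reconstructed by minimizing the $\ell^1$ norm of the frame differences. For $T$ frames, Qiu et al. bound the average error by $O(\sigma/\sqrt k+T\epsilon)$ using about $kT^2$ measurements per frame. Here $\epsilon$ is the noise level and $\sigma$ is the variation outside $k$ fixed pixels. We ask how much can be gained by choosing the point spread function (PSF).

We use their circular convolution model, with an $N\times N$ sensor read in $R$ bands of $L$ lines, where $L$ and $R$ are even. For $k\le cN/\log^4N$ and every $T$, we construct a nonnegative PSF tuned to $k$ and $T$. With it, two lines per frame suffice, the $k$ pixels may change in every frame, and the bound improves by a factor $\sqrt{\min(T,R)}$, up to logarithms. We also prove lower bounds for every normalized PSF. They show that this factor is optimal up to logarithms when $LN/k$ is polylogarithmic in $N$. For smaller $k$ our upper bound is stronger, and we match it in two weaker senses. The lower bounds rest on a reciprocity: the reflected dual certificate of a flickering source is a large scene that the same camera barely sees.

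## 1. Introduction

Point-source transient events (PSTEs) occupy few pixels and can end before a camera completes one image. A rolling shutter reads lines much faster than images, and a diffuser spreads each source over many lines, so together they can record such events [2, 3]. Qiu et al. [1] reconstruct PSTEs in this system by penalizing frame differences, as was done earlier for coded apertures [4]. Their guarantee weakens with the movie length $T$ in two ways. It needs restricted isometry constants below $1/(4T)$, and it multiplies the noise by $T$. They limit $T$ by blocking, and they propose building PSFs whose entries are closer to independent.

We keep the shutter and the reconstruction program and optimize the PSF. Our design for long movies has strongly dependent entries. Each strip of lines is a scrambled copy of the strip above it, plus a small fresh random term. The copy lets us compare consecutive readouts as if one matrix had produced both. The fresh term exposes errors that accumulate slowly. We then bound what any other PSF could achieve.

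Section 2 describes the system and the PSF, and Section 3 describes the reconstruction. Section 4 states the bounds and says where they meet. Section 5 discusses design consequences and limitations. The proofs are in the appendices.

## 2. Imaging System Overview

Images are real functions on $\mathbb Z_N^2$, whose first coordinate indexes the lines. There are $P=N^2$ pixels. Each sample reads $L$ lines, or $M=LN$ pixels, and a sweep takes $R=N/L$ samples. Throughout, $L$ and $R$ are even. Let $E_t$ project onto the band $B_t$ of lines $tL,\dots,tL+L-1$ modulo $N$. For a PSF $\zeta$, the measurements of a movie $x^*$ are
$$y_t=A_tx_t^*+z_t,\qquad A_t=E_tH,\qquad Hv=\zeta*v,\qquad \|z_t\|_2\le\epsilon\qquad(0\le t<T).$$
We call $\zeta$ *normalized* if every column of every $A_t$ has norm at most 1. This only fixes the scale of the noise. The restricted isometry property (RIP) with constant $\delta$ gives it up to a factor $\sqrt{1+\delta}$. Put
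$$W=\min(T,R),\qquad Q=MW=\min(MT,P).$$

We now construct the PSF. Write $\hat v(\eta,\xi)$ for the unnormalized Fourier transform, with $\xi$ the frequency along a line. Put $\ell=L/2$ and $D=N/\ell$. Draw $b_\xi\in\mathbb Z_D$ independently and uniformly for $0<\xi<N/2$, and set $b_{-\xi}=-b_\xi$ and $b_0=b_{N/2}=0$.

Let $U$ be the convolution with Fourier multiplier $e^{-2\pi i(\eta-b_\xi)/D}$. It is real and orthogonal, and $U^D=I$. It moves an image down $\ell$ lines and applies an orthogonal map within each line.

Given $\gamma\in(0,1]$, define
$$K=\gamma(I-\rho U)^{-1},\qquad \kappa(j)=\frac{\gamma}{1-\rho e^{-2\pi ij/D}},$$
where $\rho\in[0,1)$ is chosen so that $\frac1D\sum_{j\in\mathbb Z_D}|\kappa(j)|^2=1$. Such a $\rho$ exists because this mean equals $\gamma^2$ at $\rho=0$ and diverges as $\rho\to1$. The multiplier of $K$ is $\kappa(\eta-b_\xi)$.

Let $\Pi$ subtract from each line its mean. Let $K_0$ have multiplier $\gamma/(1-e^{-2\pi i\eta/N})$ when $\xi=0$ and $\eta\ne0$, and zero elsewhere. With $g$ an independent standard Gaussian image and $\mu=C_0\sqrt{\log N}$ for a large constant $C_0$, set
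$$f=\Pi Kg+K_0g,\qquad \zeta=\frac{f+\mu}{2\mu\sqrt M}.\tag{1}$$
The main term obeys the recursion $Kg=\rho UKg+\gamma g$. The offset $\mu$ makes $\zeta$ nonnegative, and the term $K_0g$ lets us filter that offset out later.

## 3. Algorithm Overview

Let $(\nabla x)_t=x_t-x_{t-1}$, with $x_{-1}=0$. The program analyzed in [1] is
$$\text{minimize }\ \|\nabla x\|_1\quad\text{subject to}\quad\|A_tx_t-y_t\|_2\le\epsilon\ \text{ for all }t.\tag{2}$$
A feasible $\hat x$ is *admissible* if $\|\nabla\hat x\|_1\le\|\nabla x^*\|_1$. Every minimizer is admissible.

Let $\sigma_k(\nabla x)$ be the $\ell^1$ norm left after deleting the $k$ largest entries of each difference. For given $k$ and $T$, a PSF *achieves* $(\alpha,\beta)$ if every minimizer of (2) satisfies
$$\frac1T\sum_t\|\hat x_t-x_t^*\|_2\le\alpha\,\sigma_k(\nabla x^*)+\beta\epsilon\tag{3}$$
for all real movies, all $\epsilon\ge0$ and all allowed noise.

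## 4. Theoretical Characterization

### 4.1 Reconstruction Error Bounds

Theorem 2 of [1] assumes $\delta_{2k}<1/(4T)$. It gives $\alpha=O(k^{-1/2})$ and $\beta=O(T)$, with $\sigma_k$ replaced by the larger quantity obtained by deleting the same $k$ pixels from every difference. The RIP estimate of Krahmer, Mendelson and Rauhut [7] supplies its hypothesis when $M\gtrsim kT^2$, up to logarithms.

Kazemipour et al. [6] allow changing supports and penalize $x_t-\theta x_{t-1}$. Their bound takes the same form as $\theta\to1$, but their matrices must be nested sets of rows of one matrix, which the $A_t$ generally are not. Ba et al. [5] state an exact recovery result under a per-frame RIP. We do not use it, and Section 5 shows that such a condition alone cannot cover a rolling shutter for arbitrary $T$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $T\ge1$ and $1\le k\le cN/\log^4N$. For a suitable $\gamma$ of order $\min\{1,\sqrt{Q/k}/(T\log^2N)\}$, the following holds with probability at least $1/2$. The PSF (1) satisfies $0\le\zeta\le M^{-1/2}$, and for every movie, every allowed noise and every admissible $\hat x$,*
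$$\Big(\frac1T\sum_t\|\hat x_t-x^*_t\|_2^2\Big)^{1/2}\le C\log^2\!N\;\frac{\sigma_k(\nabla x^*)}{\sqrt Q}+C\log^{5/2}\!N\,\Big(1+T\sqrt{\frac kQ}\Big)\epsilon .$$

This PSF is normalized. Taking $L=2$ shows that $O(k\log^4N)$ measurements per frame suffice at the largest allowed $k$, whatever $T$ is. Since $Q\ge kW$, the right side is at most
$$C\log^{5/2}\!N\cdot\frac{\sigma_k(\nabla x^*)/\sqrt k+T\epsilon}{\sqrt{\min(T,R)}}.$$
If also $M\ge kT^2$, as required in [1], then $T\sqrt{k/Q}\le1$ and the noise factor is polylogarithmic.

### 4.2 Lower Bounds for Every PSF

The next result allows any PSF, including one with negative entries or one tuned to $k$ and $T$.

**Theorem 2.** *Let $1\le k\le M$ and $T\ge1$, and suppose a normalized PSF achieves $(\alpha,\beta)$. Then:*

*(a) $\alpha\ge\dfrac1{2\sqrt Q}$ and $\beta\ge1$.*

*(b) $\alpha\beta\ge\dfrac{\sqrt k}{12M}$.*

*(c) $\beta\ge\dfrac1{500}\cdot\dfrac kM\cdot T\sqrt{\dfrac kQ}$.*

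*(d) If (3) holds for all admissible reconstructions, then $\beta\ge\dfrac14T\sqrt{\dfrac kQ}$.*

*Parts (a), (b) and (d) need only the weaker, common-support form of (3) used in [1].*

The main step is specific to convolution. If (2) recovers a flickering source, there is a dual certificate, which is an image on the sensor. Flicker forces this image to be large, while dual feasibility forces $H^\top$ to make it small. Since $H^\top$ is $H$ conjugated by a reflection, the reflected certificate is a large scene with small measurements. Its partial sums also have small measurements, so it can be switched on gradually without being noticed.

### 4.3 Where the Bounds Meet

Assume $k\le cN/\log^4N$, and ignore factors polylogarithmic in $N$. The two theorems show that the best possible $\alpha$ is $Q^{-1/2}$. The best possible $\beta$ is $1+T\sqrt{k/Q}$ in each of the following cases, and one PSF attains both optima.

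1. **$M/k$ is polylogarithmic**, by (a) and (c). This covers a shutter that reads polylogarithmically many lines, at the largest allowed $k$. The optimal noise factor is then $\sqrt T$ for $T\le R$ and $T/\sqrt R$ for $T\ge R$. So the bound of [1] can be divided by $\sqrt{\min(T,R)}$ and by no more.
2. **$T\le R$ and $\alpha$ is required to be near its optimum**, by (a) and (b). This covers every allowed $k$ and $L$.
3. **The bound is required for all admissible reconstructions**, by (a) and (d). This covers every allowed $k$, $L$ and $T$. Admissibility is the only property of $\hat x$ used in the proof in [1].

Outside these cases, our bounds on $\beta$ can differ by a further factor of at most $M/k$.

## 5. Practical Considerations

Lemma 6 below constrains the spectrum of a successful PSF. With $n=T$, it gives an image $v$ with $\|Hv\|_2\le2\sqrt P$ and $\|v\|_2\ge T\sqrt{k/W}$. Hence a normalized PSF that exactly recovers all movies supported on $k$ fixed pixels must satisfy
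$$\min|\hat\zeta|\le2\sqrt R\cdot\frac{\sqrt{Q/k}}T .$$
The last factor also sets $\gamma$ in Theorem 1. In particular, a fixed PSF with invertible $H$ fails for large $T$, even without noise and however small its RIP constants are. A PSF with independent Gaussian entries is almost surely of this kind.

Our results concern the idealized model. They do not treat cropping at the sensor boundary or shot noise, and the lower bounds use signed movies. The constants are not optimized, so we make no numerical claim for a $128\times128$ sensor. We have not built an optical element with PSF (1).

## 6. Conclusion

For $k\le cN/\log^4N$, a nonnegative autoregressive PSF removes both the $T$-dependent sampling requirement and the common-support assumption of [1]. It also lowers both error terms. The resulting bound is optimal up to logarithms in the cases of Section 4.3. The remaining questions are to determine $\beta$ for minimizers when $k\ll M$, and to extend the construction to $k$ near $M$ when many lines are read.

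## Appendix A. Proof of Theorem 1

Write $\Lambda=\log^2N$ and $\|h\|_{\rm rms}=(\frac1T\sum_t\|h_t\|_2^2)^{1/2}$. Constants are absolute and do not depend on $\gamma$. Let $E_t^-$ and $E_t^+$ project onto the first and last $\ell$ lines of $B_t$, and define
$$G_t^\pm v=\sqrt{2/M}\,E_t^\pm(g*v),\qquad F_t^\pm v=\sqrt{2/M}\,E_t^\pm\Pi K(g*v).$$

### A.1 Three Random Estimates

The first lemma adapts the argument of [7].

**Lemma 3.** *Let $Z_1,\dots,Z_n$ be real $P\times P$ matrices of operator norm at most 1, with $n\le P^2$. Put $Z(\theta)=\sum_j\theta_jZ_j$. With probability at least $0.95$, for all $\theta\in\mathbb R^n$,*
$$\big|\,\|Z(\theta)g\|_2-\|Z(\theta)\|_F\big|\le C\Lambda\|\theta\|_1 .$$

*Proof.* We use the following case of [7, Theorem 3.1]. Let $\mathcal A$ be a set of matrices with operator norms at most 1 and Frobenius norms at most $r$, where $r\ge1$. Let $\Gamma$ be its Talagrand $\gamma_2$ functional in the operator norm. For $u\ge1$, with probability at least $1-2e^{-cu}$,
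$$\sup_{Z\in\mathcal A}\big|\|Zg\|_2^2-\|Z\|_F^2\big|\le C(\Gamma+u)(\Gamma+r).$$

Take $\mathcal A=\{Z(\theta):\|\theta\|_1\le1,\ \|Z(\theta)\|_F\le r\}$. For any $m$ of the matrices $\pm Z_j$, a sum with random signs has expected norm at most $\sqrt{2m\log(2P)}$ [11, Theorem 4.1.1]. By Maurey's sampling argument, each member of $\mathcal A$ therefore lies within $C\sqrt{\log N/m}$ of an average of $m$ such matrices.

At radius $\tau\le1$, the logarithm of the covering number of $\mathcal A$ is thus at most $C\tau^{-2}\log^2N$. By volume comparison it is also at most $n\log(1+C/\tau)$. Splitting Dudley's integral at $\tau=1/P$ gives $\Gamma\le C\Lambda$.

Take $u=C\Lambda$ and a union bound over the powers of two $r\le2N$. For $\|\theta\|_1=1$, the numbers $a=\|Z(\theta)g\|_2$ and $a'=\|Z(\theta)\|_F$ then satisfy $|a^2-a'^2|\le C\Lambda(\Lambda+a')$. Either $|a-a'|\le\Lambda$, or $a+a'\ge\max(\Lambda,a')$ and we may divide by $a+a'$. ∎

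The next estimate is a temporal counterpart of the Sobolev-type inequalities of Needell and Ward [12].

**Lemma 4.** *With probability at least $0.9$, for both signs and every movie $h$,*
$$\big|\,\|(G_t^\pm h_t)_t\|_{\rm rms}-\|h\|_{\rm rms}\big|\le C\Lambda\|\nabla h\|_1/\sqrt Q .$$

*Proof.* First let $h$ have $R$ frames, and consider the matrix $g\mapsto\sum_{t<R}E_t^\pm(g*h_t)$. It is linear in $\theta=\nabla h$. The matrix attached to one entry of $\theta$ is a translation followed by a coordinate projection, so its norm is at most 1. The squared Frobenius norm of the whole matrix is $\frac M2\sum_t\|h_t\|_2^2$. Since the bands are disjoint, Lemma 3 gives
$$\Big|\Big(\sum_t\|G_t^\pm h_t\|_2^2\Big)^{1/2}-\Big(\sum_t\|h_t\|_2^2\Big)^{1/2}\Big|\le C\Lambda\|\nabla h\|_1/\sqrt M .$$

Pad a general movie with zeros and cut it into $\lceil T/R\rceil\le2T/W$ sweeps. Viewed as a movie on its own, each sweep has total difference norm at most $2\|\nabla h\|_1$. Combine the estimates for the sweeps in $\ell^2$ and divide by $\sqrt T$. ∎

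**Lemma 5.** *If $N/\Lambda^2$ exceeds a large constant, then with probability at least $0.9$, for all $t$ and $v$,*
$$\|v\|_2\le C\|F_t^-v\|_2+C\Lambda\|v\|_1/\sqrt N .$$

*Proof.* **Step 1: a partial Fourier matrix.** For complex $u$ on $\mathbb Z_D\times\mathbb Z_N$, let $(\Phi u)_\xi=N^{-1/2}\hat u(b_\xi,\xi)$. Write $\Phi^*\Phi=\frac1N\sum_\xi X_\xi$, where $X_\xi$ is the outer product of a character with itself. Let $\bar X_\xi$ be its average over a uniform value of $b_\xi$. Parseval's identity gives $\frac1N\sum_\xi\bar X_\xi=I$.

Let $\|\cdot\|_{(s)}$ be the largest norm of an $s\times s$ principal submatrix. Rudelson and Vershynin [8, Lemma 3.5] prove the following. For at most $n$ vectors $a_i\in\mathbb C^n$ with $\|a_i\|_\infty\le1$, and independent random signs $\varepsilon_i$,
$$\mathbb E\Big\|\sum_i\varepsilon_ia_ia_i^*\Big\|_{(s)}\le C\sqrt s\,\log^2n\,\Big\|\sum_ia_ia_i^*\Big\|_{(s)}^{1/2}.$$

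Put $\delta=\|\Phi^*\Phi-I\|_{(s)}$. The terms $\xi=0$ and $\xi=N/2$ contribute at most $2s/N$. Within each of the ranges $0<\xi<N/2$ and $N/2<\xi<N$, the matrices $X_\xi-\bar X_\xi$ are independent and centered. Symmetrizing each range gives
$$\mathbb E\delta\le2s/N+C\Lambda\sqrt{s/N}\,\sqrt{1+\mathbb E\delta}.$$
For $s=\lfloor c_0N/\Lambda^2\rfloor$ with $c_0$ small, Markov's inequality gives $\delta\le1/2$ with probability at least $0.95$.

On this event, sort any $u$ into blocks of size $s$ by decreasing magnitude. The blocks after the first have $\ell^2$ norms summing to at most $\|u\|_1/\sqrt s$. Applying the RIP to each block yields
$$\|u\|_2\le C\|\Phi u\|_2+C\Lambda\|u\|_1/\sqrt N.\tag{4}$$

**Step 2: a lower bound for $K$.** For $j\in\mathbb Z_D$, define
$$\varphi_j(v)^2=\frac DP\sum_\xi\ \sum_{\eta\equiv b_\xi+j\ (\mathrm{mod}\ D)}|\hat v(\eta,\xi)|^2 .$$
For $0\le l<\ell$, let $v_l$ consist of the lines of $v$ congruent to $l$ modulo $\ell$. Then
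$$\hat v(\eta,\xi)=\sum_le^{-2\pi i\eta l/N}\,\hat v_l(\eta\bmod D,\xi).$$
Parseval's identity over the $\ell$ values of $\eta$ in a residue class gives $\varphi_0(v)^2=\sum_l\|\Phi v_l\|_2^2$. Hence (4) holds with $v$ and $\varphi_0(v)$ in place of $u$ and $\|\Phi u\|_2$. Modulating $v$ gives the same inequality for each $\varphi_j$.

The normalization of $\kappa$ implies
$$\|Kv\|_2^2=\frac1D\sum_j|\kappa(j)|^2\varphi_j(v)^2\ge\min_j\varphi_j(v)^2,$$
$$\|(I-\Pi)Kv\|_2^2=\frac1P\sum_\eta|\kappa(\eta)|^2|\hat v(\eta,0)|^2\le\frac{\|v\|_1^2}N .$$
Therefore $\|v\|_2\le C\|\Pi Kv\|_2+C\Lambda\|v\|_1/\sqrt N$.

**Step 3: sampling.** We can write $KK^\top=\sum_{j=0}^{D-1}c_jU^j$, where $c_0=\frac1D\sum_j|\kappa(j)|^2=1$. For $0<j<D$, the map $U^j$ moves a strip of $\ell$ lines off itself. Thus $E_0^-KK^\top E_0^-=E_0^-$, and $\|E_0^-K\|=1$.

Condition on $b$, and apply Lemma 3 to the matrices $g\mapsto E_0^-K\Pi(g*v)$ with $\theta=v$. The squared Frobenius norm is $\frac M2\|\Pi Kv\|_2^2$, so
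$$\|\Pi Kv\|_2\le\|F_0^-v\|_2+C\Lambda\|v\|_1/\sqrt M .$$
With Step 2 this proves the lemma for $t=0$. Translating $v$ gives every $t$. ∎

### A.2 The Error Bound

Each entry of $f$ is centered Gaussian with variance at most
$$1+\frac1P\sum_{\eta\ne0}|1-e^{-2\pi i\eta/N}|^{-2}=1+\frac{N^2-1}{12P}<2 .$$
So $\|f\|_\infty\le\mu$ with probability at least $0.95$, and then $0\le\zeta\le M^{-1/2}$. The mean $\bar g$ of $g$ satisfies $|\bar g|\le2/N$ with probability at least $0.95$. These two events and those of Lemmas 4 and 5 hold together with probability at least $0.7$. Assume that they do.

Put $h=\hat x-x^*$, $d=\nabla h$, $V=\|d\|_1$ and $w_t=(f+\mu)*h_t$. Feasibility gives $\|A_th_t\|_2\le2\epsilon$, so
$$\|E_tw_t\|_2\le4\mu\sqrt M\,\epsilon.\tag{5}$$

**Comparing lines within a readout.** We use a damped form of the annihilating filters of [10]. Let $S$ shift down one line, and set
$$\Psi=(I-\rho U)\Pi+(I-S)(I-\Pi).$$
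This convolution has norm at most 2 and satisfies $\Psi(f+\mu)=\gamma(g-\bar g)$. Line $r$ of its output depends only on input lines $r$, $r-1$ and $r-\ell$, so $E_t^+\Psi=E_t^+\Psi E_t$. Using (5) and $\|h_t\|_1\le V$, we obtain
$$\|G_t^+h_t\|_2\le C\mu\epsilon/\gamma+2V/N .$$
Since $N\ge\sqrt Q$, Lemma 4 gives
$$\|h\|_{\rm rms}\le C\mu\epsilon/\gamma+C\Lambda V/\sqrt Q.\tag{6}$$

**Comparing consecutive readouts.** We have $F_t^\pm h_t=\sqrt{2/M}\,\Pi E_t^\pm w_t$, which has norm at most $C\mu\epsilon$ by (5). The identities $K=\rho UK+\gamma I$ and $E_t^-U=UE_{t-1}^+$ give
$$F_t^-=\rho UF_{t-1}^++\gamma\Pi G_t^- .$$
Applying this to $h_{t-1}$ yields
$$\|F_t^-d_t\|_2\le C\mu\epsilon+\gamma\|G_t^-h_{t-1}\|_2 .$$
The delayed movie $(h_{t-1})_{t<T}$ has no larger rms norm or difference norm than $h$. Apply Lemma 4 to it and use (6):
$$\sum_t\|F_t^-d_t\|_2\le CT\mu\epsilon+C\gamma T\Lambda V/\sqrt Q.\tag{7}$$

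**The cone condition.** Let $I_t$ index the $k$ largest entries of $(\nabla x^*)_t$, and write $\sigma=\sigma_k(\nabla x^*)$. Admissibility and the triangle inequality give
$$\sum_t\|(d_t)_{I_t^c}\|_1\le\sum_t\|(d_t)_{I_t}\|_1+2\sigma .$$
Hence $V\le2\sigma+2\sqrt k\sum_t\|d_t\|_2$. Lemma 5 and (7) now imply, for an absolute constant $C_1$,
$$V\le2\sigma+C\sqrt k\,T\mu\epsilon+C_1\Lambda\Big(\gamma T\sqrt{k/Q}+\sqrt{k/N}\Big)V .$$

Choose $\gamma=\min\{1,\sqrt{Q/k}/(4C_1\Lambda T)\}$. Take $c$ small enough that Lemma 5 applies and $C_1\Lambda\sqrt{k/N}\le1/4$. The last term is then at most $V/2$, so $V\le4\sigma+C\sqrt k\,T\mu\epsilon$. Substituting this and $1/\gamma\le1+4C_1\Lambda T\sqrt{k/Q}$ into (6) proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

### B.1 Reciprocity

**Lemma 6.** *Let $\zeta$ be normalized and let $I$ be a set of $k$ pixels. Suppose every movie of length $T$ supported on $I$ minimizes (2) for its own exact measurements with $\epsilon=0$. Then for each $1\le n\le T$ there are images $p_0,\dots,p_{n-1}$, with $p_t$ supported on $-B_t$, such that*
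$$\Big\|H\sum_{a\le t<a'}p_t\Big\|_\infty\le2\quad(0\le a\le a'\le n),\qquad\Big\|\sum_{t<n}p_t\Big\|_2\ge n\sqrt{\frac k{\min(n,R)}} .$$

*Proof.* Put $m=\min(n,R)$. If $s$ has independent random signs on $I$ and vanishes elsewhere, then $\mathbb E\|A_ts\|_2^2\le k$. Fix such an $s$ with $\sum_{t<m}\|A_ts\|_2^2\le km$.

Let $x_t^*=s$ for even $t$ and $x_t^*=0$ for odd $t$, so that $(\nabla x^*)_t=(-1)^ts$. Since $x^*$ is a minimizer, linear programming duality gives subgradients $u_t$ and multipliers $\lambda_t$ supported on $B_t$ with
$$u_t-u_{t+1}=H^\top\lambda_t,\qquad u_T=0,\qquad\|u_t\|_\infty\le1,\qquad u_t|_I=(-1)^ts\quad(t<T).$$
Telescoping gives $\|H^\top\sum_{a\le t<a'}\lambda_t\|_\infty\le2$. Pairing with $s$ gives $(-1)^t\langle\lambda_t,Hs\rangle\ge k$.

Set $Y=\sum_{t<m}(-1)^tA_ts$, so $\|Y\|_2\le\sqrt{km}$. Because $R$ is even, $E_tY=(-1)^tA_ts$ for every $t<n$. Thus $\langle\sum_{t<n}\lambda_t,Y\rangle\ge kn$, and Cauchy–Schwarz gives $\|\sum_{t<n}\lambda_t\|_2\ge n\sqrt{k/m}$.

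Finally, put $p_t(j)=\lambda_t(-j)$. Then $(Hp_t)(j)=(H^\top\lambda_t)(-j)$, which transfers both bounds to the $p_t$. ∎

### B.2 The Four Bounds

Taking $\epsilon=0$ in (3) verifies the hypothesis of Lemma 6. We also use the standard passage from recovery bounds to null space bounds [9]. For any movie $h$, take $x^*=h$ and $z_t=-A_th_t$. The data vanish and the minimizer is zero, so
$$\frac1T\sum_t\|h_t\|_2\le\alpha\,\sigma_k(\nabla h)+\beta\max_t\|A_th_t\|_2.\tag{8}$$

**Part (a).** Let $e$ be a unit image supported on one pixel. The constant movie $h_t=e$ gives $\beta\ge1$.

If $T<R$, some nonzero $v$ supported on $Q+1$ pixels satisfies the $Q$ equations $A_tv=0$, $t<T$. If $T\ge R$ and $H$ is singular, take a nonzero $v\in\ker H$, which has at most $P=Q$ nonzero entries. In both cases (8) with $h_t=v$ gives $\|v\|_2\le\alpha\|v\|_1$, so $\alpha\ge(Q+1)^{-1/2}$.

If $T\ge R$ and $H$ is invertible, solve $Hv=\sum_{t<R}(-1)^tA_te$. Then $v\neq0$. The movie $h_t=v-(-1)^te$ has zero measurements, and $\sigma_k(\nabla h)\le\|v\|_1\le\sqrt Q\|v\|_2$. Since $\|h_t\|_2+\|h_{t+1}\|_2\ge2\|v\|_2$ and $T\ge2$, its average norm is at least $\frac23\|v\|_2$. Hence $\alpha\ge2/(3\sqrt Q)$.

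**Part (b).** Let $n=\lfloor1/(4\alpha^2M)\rfloor$. By (a), $n\le W$. If $n=0$, then $\alpha\beta\ge1/(2\sqrt M)\ge\sqrt k/(2M)$.

Otherwise take $v=\sum_{t<n}p_t$ from Lemma 6. It has at most $Mn$ nonzero entries, so $\alpha\|v\|_1\le\|v\|_2/2$. Also $\|A_tv\|_2\le2\sqrt M$ and $\|v\|_2\ge\sqrt{kn}$. Applying (8) to $h_t=v$ gives $\beta\ge\frac14\sqrt{kn/M}$. Since $n\ge1/(8\alpha^2M)$, we obtain $\alpha\beta\ge\sqrt k/(12M)$.

**Part (c).** Put $q=\lceil M/k\rceil\le2M/k$. It suffices to show that
$$\beta\ge\frac{T}{160\,q^{3/2}\sqrt W}.\tag{9}$$
If $T<4q$, this follows from $\beta\ge1$. Otherwise let
$$n_0=\lfloor T/(4q)\rfloor,\qquad m=\min(n_0,R),\qquad J=\lfloor n_0/m\rfloor,\qquad n=Jm .$$
Then $T/(16q)\le n\le T/(4q)$ and $m=\min(n,R)\le W$. Take $p_t$ from Lemma 6, and define
$$v=\sum_{t<n}p_t,\qquad\nu=\frac{\sqrt m}n\|v\|_2\ge\sqrt k,\qquad\bar p_j=\frac1J\sum_{i<J}p_{j+im}\quad(j<m).$$

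*A path with small measurements.* The $\bar p_j$ lie on disjoint reflected bands and sum to $v/J$. Hence $\sum_j\|\bar p_j\|_2^2=m\nu^2$. By Lemma 6, each initial partial sum $w$ of the $\bar p_j$ satisfies $\|Hw\|_\infty\le2$, and $\|H(v/J)\|_\infty\le2/J$.

Add $\bar p_0,\dots,\bar p_{m-1}$ in order, and repeat this $J$ times. The result is a polygonal path from $0$ to $v$. By convexity, every point $w$ on it satisfies $\|Hw\|_\infty\le4$.

Split each step $\bar p_j$ into $\lceil\|\bar p_j\|_2/\nu\rceil$ equal pieces. Since $\sum_j\|\bar p_j\|_2\le m\nu$, the path has at most $2n$ pieces. Each has norm at most $\nu$ and is supported on $M$ pixels.

*Making the differences sparse.* We add each piece $w$ over $q$ frames. Divide its pixels into $k$ groups of size at most $q$. Independently in each group, assign distinct times in $\{1,\dots,q\}$ uniformly at random. Let $w^{(j)}$ be the part of $w$ assigned times at most $j$. Then $w^{(j)}-w^{(j-1)}$ is $k$-sparse.

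The indicators defining $w^{(j)}$ have mean $\tau=j/q$. For $q\ge2$, their covariance within a group is
$$\tau(1-\tau)\frac q{q-1}\Big(I-\frac1q\mathbf 1\mathbf 1^\top\Big)\preceq I,$$
and for $q=1$ it is zero. Because the columns of $A_t$ have norm at most 1,
$$\mathbb E\|A_t(w^{(j)}-\tau w)\|_2^2\le\|w\|_2^2\le\nu^2 .$$
Summing over the $q$ frames shows that some assignment makes all $q$ of these norms at most $\sqrt q\,\nu$.

We obtain a movie $h$ with $k$-sparse differences that reaches $v$ within $2nq\le T/2$ frames. Hold it at $v$ afterwards. Since $q\nu^2\ge M$,
$$\|A_th_t\|_2\le4\sqrt M+\sqrt q\,\nu\le5\sqrt q\,\nu,\qquad\frac1T\sum_t\|h_t\|_2\ge\frac{\|v\|_2}2=\frac{n\nu}{2\sqrt m}.$$
Now (8) gives $\beta\ge n/(10\sqrt{qm})$, which implies (9).

**Part (d).** Apply Lemma 6 with $n=T$. The image $v=\sum_tp_t$ has at most $Q$ nonzero entries and norm at least $\sqrt M\,T\sqrt{k/Q}$. Rescale it to an image $w$ with $\|w\|_2=\frac14T\sqrt{k/Q}$. The scale factor is at most $1/(4\sqrt M)$, so $\|A_tw\|_2\le1/2$. Also $\|w\|_1\le T\sqrt k/4$.

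For each even $t$, choose signs $s_t$ on $I$ with $\|A_ts_t\|_2\le\sqrt k$, and put $x_t^*=s_t/(2\sqrt k)$. Put $x_t^*=0$ for odd $t$. Then
$$\sigma_k(\nabla x^*)=0,\qquad\|\nabla x^*\|_1=T\sqrt k/2,\qquad\|A_tx_t^*\|_2\le1/2 .$$
With $y_t=A_tx_t^*$ and $\epsilon=1$, both constant movies $w$ and $-w$ are admissible. One of them has average error at least $\|w\|_2$, so $\beta\ge\|w\|_2$.

Parts (a), (b) and (d) only ever delete a fixed set of $k$ pixels from the differences. They therefore hold for the common-support form of (3) as well. ∎
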